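# A Short Convergence Proof for the Glushchenko–Lastochkin Adaptive Optimal Regulator under Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Summary.** A short, self-contained proof is given of the main theorem of Glushchenko and Lastochkin on adaptive linear quadratic control of noise-free linear time-invariant plants. Their regression, treated originally as a perturbed one, is shown to be exact for a constant biased gain. The adaptive law is then solved explicitly, and one integration by parts bounds the tracking error. The assumptions are finite excitation, a stabilizing nominal gain, an admissible adaptation threshold and a small Taylor truncation error. Under them the errors are bounded. If the constant adaptation gain $\gamma_1$ is positive, or the reference is bounded away from zero, the errors converge exponentially to a ball whose radius decreases factorially with the Taylor degree. The original statement also admits $\gamma_1=0$ with a vanishing reference, and an example shows that it fails in that case.

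**Keywords:** adaptive control; LQR; finite excitation; dynamic regressor extension and mixing

## 1 Introduction

The gain of a linear quadratic (LQ) regulator is a nonlinear function of the plant matrices. When these are unknown, a self-tuning regulator has to find the gain while it controls the plant, possibly starting from a destabilizing feedback. Glushchenko and Lastochkin [1] designed such a regulator that needs excitation on a finite interval only. It combines dynamic regressor extension and mixing (DREM) [2] with a Taylor approximation of the Hamiltonian matrix exponential. Their main result [1, Theorem 1] asserts exponential convergence of the tracking and parameter errors to an adjustable set.

The earlier arguments closest to this paper fall into two groups:

1. joint Lyapunov analysis of the two errors;
2. separate analysis of the estimator.

**Joint analysis.** The adaptive law originates in [3], where the tracking error is handled through the Kalman–Yakubovich–Popov (KYP) lemma. The proof in [1] extends this method to a perturbed regression. It carries the Taylor remainder through nested determinants and adjugates, and it rests on five auxiliary propositions. It then uses the KYP lemma, three Lyapunov functions, and a case distinction between bounded and unbounded regressors. We know of no other proof of that theorem.

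**Separate analysis.** For an exact scalar regression, the parameter error has an explicit form and is elementwise monotone [2, 3]. The regressor extension used in [1] goes back to Kreisselmeier [4] and is known to preserve excitation [5]. Clearing denominators with powers of a scalar regressor is the design principle of [1], developed further in [6]. Treating the estimator first and the plant second is the modular approach [7]. It is applied in [8] to estimates whose limit differs from the true parameters, with boundedness supplied by an additional damping term in the control.

This paper brings the unchanged regulator of [1] into the second group. Its contributions are as follows.

**C1** The regression of [1] is exact for the gain $\theta_p$ computed from the Taylor polynomial of degree $p$, whenever that gain is defined. The estimate therefore moves along a straight segment towards $\theta_p$, and no perturbation terms have to be expanded.

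**C2** Once adaptation has started, the resulting input mismatch is bounded by a multiple of $s-\dot s$, where $s$ is the fraction of the segment still to be travelled. This holds before the state is known to be bounded. For a small bias, a single variation-of-constants estimate then replaces the joint Lyapunov analysis.

**C3** The theorem is obtained without the filter hypothesis [1, Assumption 1], and with a residual radius that depends on neither the adaptation gains nor the threshold.

Three points of the original statement need care.

- Exponential convergence can fail when $\gamma_1=0$. The proof in [1] divides by $\gamma_1$. We cover every $\gamma_1>0$, and also $\gamma_1=0$ for references bounded away from zero.
- The tracking rate grows with the gains only up to a cap, as does the rate derived in [1].
- The monotonicity claim is derived in [1] by discarding the disturbance. We prove it for zero disturbance and give the inequality that holds in general.

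Section 2 states the problem, Section 3 gives the result, and Section 4 shows why these three qualifications are needed. The proofs are in the Appendix and use no result of [1–8].

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for $(n+m)\times m$ parameter matrices, and spectral for other matrices. A subscript $i$ selects an entry of a parameter matrix. The adjugate satisfies $\operatorname{adj}(X)X=\det(X)I$. The initial time is $0$, and differential equations hold almost everywhere.

**Definition 1.** A signal $\Psi$ is finitely exciting over $[0,t_e]$, written $\Psi\in\mathrm{FE}$, if $\int_0^{t_e}\Psi\Psi^{\mathrm T}d\tau$ is positive definite.

## 2 Problem statement

Consider the plant

$$
\dot x=Ax+Bu-B_rr,\qquad x(0)=x_0,\tag{1}
$$

with measured $x\in\mathbb R^n$ and $u\in\mathbb R^m$, unknown $A$ and $B$, known $B_r$, and a bounded piecewise constant reference $r\in\mathbb R^m$. In [1] the state includes an integrated output error, but this structure is not needed here. Put $\Psi=[x^{\mathrm T}\ u^{\mathrm T}]^{\mathrm T}$ and $\omega=[x^{\mathrm T}\ r^{\mathrm T}]^{\mathrm T}$.

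For a $2n\times2n$ matrix $S$ with $n\times n$ blocks $S_{ij}$, define $\Theta(S)=[K_x\ K_r]^{\mathrm T}$ by

$$
P=S_{21}S_{11}^{-1},\qquad K_x=-R^{-1}B^{\mathrm T}P,\qquad K_r=-R^{-1}B^{\mathrm T}(A+BK_x)^{-\mathrm T}PB_r,\tag{2}
$$

whenever $S_{11}$ and $A+BK_x$ are invertible. Here and below $Q,R>0$ are the weights of the LQ cost. For a horizon $\tau_\infty>0$, the nominal gain of [1, (7), (9)] is

$$
\theta=\Theta(\Phi),\qquad \Phi=e^{D\tau_\infty},\qquad D=\begin{bmatrix}-A&BR^{-1}B^{\mathrm T}\\ Q&A^{\mathrm T}\end{bmatrix}.\tag{3}
$$

From now on $K_x$ and $K_r$ denote the blocks of this gain. In [1] it is assumed to be the optimal stabilizing gain. Only the following consequence is used.

**Assumption 1.** The gain $\theta$ is defined, and $A_{ref}=A+BK_x$ is Hurwitz.

Fix $\overline Q>0$, and let $\overline P>0$ solve $A_{ref}^{\mathrm T}\overline P+\overline PA_{ref}=-\overline Q$. The reference model is the plant under the nominal control:

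$$
\dot x_{ref}=A_{ref}x_{ref}+(BK_r-B_r)r,\qquad x_{ref}(0)=x_0.\tag{4}
$$

The signal $\omega_{ref}=[x_{ref}^{\mathrm T}\ r^{\mathrm T}]^{\mathrm T}$ is bounded, so $W=\sup_t\|\omega_{ref}(t)\|$ is finite. With the control $u=\hat\theta^{\mathrm T}\omega$, the errors $e_{ref}=x-x_{ref}$ and $\tilde\theta=\hat\theta-\theta$ satisfy

$$
\dot e_{ref}=A_{ref}e_{ref}+B\tilde\theta^{\mathrm T}\omega.\tag{5}
$$

*Goal.* For the adaptive law of [1] with $\Psi\in\mathrm{FE}$, bound the augmented error $\xi=[e_{ref}^{\mathrm T}\ \operatorname{vec}^{\mathrm T}(\tilde\theta)]^{\mathrm T}$ by a decaying exponential plus an adjustable constant $\varepsilon_\xi$.

*Remark 1.* Three misprints of [1] are corrected here. The term $-B_rr$ is missing from its reference model (10), although its error equation (12) requires it. The Lyapunov equation is taken in the form used in its proof. The block of ones in its selector (25) is read as an identity block.

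## 3 Main result

Subsection 3.1 recalls the signals of [1] and identifies the regression they satisfy. Subsection 3.2 treats excitation and states the theorem.

### 3.1 Parametrization

Fix $l,k_0,k_1,\sigma>0$ and a degree $p\in\mathbb N$. The measurements are filtered from zero initial conditions:

$$
\dot{\overline\Psi}=-l\overline\Psi+\Psi,\qquad \dot{\overline r}=-l\overline r+r,\qquad
\overline\varphi=\begin{bmatrix}\overline\Psi\\ e^{-lt}\end{bmatrix},\qquad \overline z=x-l\overline x+B_r\overline r,\tag{6}
$$

where $\overline x$ consists of the first $n$ entries of $\overline\Psi$. Extension and mixing give

$$
\begin{gathered}
\overline\varphi_f=\int_0^te^{-k_0(t-\tau)}\overline\varphi\,\overline\varphi^{\mathrm T}d\tau,\qquad
\overline z_f=\int_0^te^{-k_0(t-\tau)}\overline\varphi\,\overline z^{\mathrm T}d\tau,\\
\varphi=\frac{k_1\det\overline\varphi_f}{1+k_1\det\overline\varphi_f}\in[0,1),\qquad
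[z_A\ z_B\ z_0]^{\mathrm T}=\frac{k_1\operatorname{adj}(\overline\varphi_f)\,\overline z_f}{1+k_1\det\overline\varphi_f},
\end{gathered}\tag{7}
$$

where $z_A$, $z_B$, $z_0$ have $n$, $m$ and $1$ columns. Next,

$$
z_D=\begin{bmatrix}-\varphi z_A&z_BR^{-1}z_B^{\mathrm T}\\ \varphi^2Q&\varphi z_A^{\mathrm T}\end{bmatrix},\qquad
\begin{bmatrix}z_{11}&z_{12}\\ z_{21}&z_{22}\end{bmatrix}=\sum_{k=0}^p\frac{\tau_\infty^k}{k!}\varphi^{2p-2k}z_D^k,\tag{8}
$$

$$
\begin{gathered}
\Delta_x=\varphi\det z_{11},\qquad y_x=-R^{-1}z_B^{\mathrm T}z_{21}\operatorname{adj}(z_{11}),\qquad N=\Delta_xz_A^{\mathrm T}+y_x^{\mathrm T}z_B^{\mathrm T},\\
\Delta_r=\det N,\qquad y_r=-\varphi R^{-1}z_B^{\mathrm T}\operatorname{adj}(N)\,z_{21}\operatorname{adj}(z_{11})B_r,\\
\overline\Delta=\operatorname{blockdiag}(\Delta_xI_n,\Delta_rI_m),\qquad \Delta=\det\overline\Delta,\qquad y_\theta=\operatorname{adj}(\overline\Delta)[y_x\ y_r]^{\mathrm T}.
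\end{gathered}\tag{9}
$$

The final regressor, regressand and disturbance are

$$
\Omega=\int_0^te^{-\sigma\tau}\Delta^2d\tau,\qquad \Upsilon=\int_0^te^{-\sigma\tau}\Delta\,y_\theta\,d\tau,\qquad \varsigma=\Upsilon-\Omega\theta.\tag{10}
$$

Write $\varsigma_{UB}=\sup_t\|\varsigma(t)\|$.

The analysis is organized around the truncated gain and its bias:

$$
S_p=\sum_{k=0}^p\frac{(D\tau_\infty)^k}{k!},\qquad \theta_p=\Theta(S_p),\qquad b=\theta_p-\theta.\tag{11}
$$

The next two propositions hold for any piecewise continuous input $u$.

**Proposition 1.** *If $\theta_p$ is undefined, then $\Omega\equiv0$. Otherwise*

$$
\Upsilon=\Omega\theta_p,\qquad \varsigma=\Omega b,\qquad \Delta=c_p\varphi^q,\tag{12}
$$

*where $c_p\ne0$ is a constant and $q=(2pn+1)n(m+1)+nm$.*

*Proof.* See Appendix A.

### 3.2 Regressor properties and adaptive law

**Proposition 2.** *If $\Psi\in\mathrm{FE}$ over $[0,t_e]$, then $\varphi(t)>0$ for all $t\ge t_e$. If, in addition, $\theta_p$ is defined, then $0<\Omega(t_e)\le\Omega(t)\le c_p^2/\sigma$ for all $t\ge t_e$.*

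*Proof.* See Appendix B.

Since $\lambda_{\max}(\omega\omega^{\mathrm T})=\|\omega\|^2$, the adaptive law [1, (32)] with threshold $\rho>0$ reads

$$
\dot{\hat\theta}=-\gamma\Omega(\Omega\hat\theta-\Upsilon),\qquad
\gamma=\begin{cases}0,&\Omega\le\rho,\\ (\gamma_0\|\omega\|^2+\gamma_1)/\Omega^2,&\Omega>\rho.\end{cases}\tag{13}
$$

The following constants describe its behaviour:

$$
\eta=\gamma_1+\gamma_0\inf_{t\ge t_e}\|r(t)\|^2,\qquad
\alpha=\frac{\lambda_{\min}(\overline Q)-2\|\overline PB\|\|b\|}{2\lambda_{\max}(\overline P)},\qquad
M=\sqrt{\frac{\lambda_{\max}(\overline P)}{\lambda_{\min}(\overline P)}}.
$$

**Theorem 1.** *Let Assumption 1 hold and $\theta_p$ be defined. Let $\gamma_0>0$, $\gamma_1\ge0$, $\Psi\in\mathrm{FE}$ over $[0,t_e]$, and $0<\rho<\Omega(t_e)$. Then the closed-loop solution exists for all $t\ge0$ and has the following properties.*

*a) The bias satisfies $\|b\|\le\varsigma_{UB}/\rho$, and*

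$$
\|\tilde\theta(t)\|\le e^{-\eta(t-t_e)}\|\tilde\theta(t_e)\|+\|b\|,\qquad t\ge t_e.\tag{14}
$$

*If, in addition,*

$$
2\|\overline PB\|\,\|b\|<\lambda_{\min}(\overline Q),\tag{15}
$$

*then:*

1. *$\xi$ is bounded on $[0,\infty)$;*
2. *for every $\beta\in[0,\eta]$ with $\beta<\alpha$, there is a constant $C$ such that*

$$
\|\xi(t)\|\le Ce^{-\beta(t-t_e)}+\varepsilon_\xi\quad(t\ge t_e),\qquad
\varepsilon_\xi=\Big(1+\frac{M\|B\|W}{\alpha}\Big)\|b\|.\tag{16}
$$

*Moreover:*

*(i) For $t\ge t_e$, the difference $\hat\theta-\theta_p$ decays at the instantaneous rate $\gamma_0\|\omega\|^2+\gamma_1$. If $\eta>0$ and (15) holds, then (16) gives exponential convergence, with rate $\eta$ when $\eta<\alpha$ and with any rate below $\alpha$ otherwise.*

*(ii) For all sufficiently large $p$, the gain $\theta_p$ is defined and (15) holds. Both $\|b\|$ and $\varepsilon_\xi$ are $O\big((\tau_\infty\|D\|)^{p+1}/(p+1)!\big)$, uniformly in $\gamma_0$, $\gamma_1$ and $\rho$.*

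*b) For every entry $i$ and all $t_a\ge t_b\ge0$,*

$$
|\tilde\theta_i(t_a)|\le\max\{|\tilde\theta_i(t_b)|,\ |b_i|\}.\tag{17}
$$

*If $\varsigma(t)=o(\Omega(t)\theta)$ as $t\to\infty$, then $b=0$, and hence $|\tilde\theta_i(t_a)|\le|\tilde\theta_i(t_b)|$.*

*Proof.* See Appendix C, which also gives $C$ explicitly.

*Remark 2.* The hypotheses of [1, Theorem 1] imply those above. There $\rho$ is positive and smaller than a lower bound of $\Omega$ on $[t_e,\infty)$. This gives $\rho<\Omega(t_e)$, and by Proposition 1 it forces $\theta_p$ to be defined. The smallness condition in [1] has the form

$$
\varsigma_{UB}<\frac{\rho\,\lambda_{\min}(\overline Q)}{2\|\overline PB\|}-(\text{a nonnegative term}),
$$

which implies (15) because $\|b\|\le\varsigma_{UB}/\rho$.

*Remark 3.* The constants in (16) differ from those in the proof in [1]. There the radius is a multiple of $\varsigma_{UB}/\rho$ that involves $\sup_t\|\omega\|$, and the cap on the rate is determined by $A_{ref}$. A bound of that kind follows too. Once $\omega$ is known to be bounded, Step 2 of Appendix C applies with $(A_{ref},\omega)$ in place of $(F,\omega_{ref})$, and with any $M,\alpha>0$ such that $\|e^{A_{ref}t}\|\le Me^{-\alpha t}$.

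### 3.3 Tuning guidelines

For fixed $Q$, $R$ and $\tau_\infty$, identity (12) separates the design parameters into three groups. The degree $p$ determines the point $\theta_p$ towards which the estimate moves. The parameters $l,k_0,k_1,\sigma,\rho$ affect $x$ and $\hat\theta$ only through the time at which adaptation starts. The gains $\gamma_0,\gamma_1$ determine the speed of the motion.

## 4 Analytical examples

These examples explain the three qualifications made in the Introduction. The proof of Theorem 1 does not depend on them. They use the explicit solution (C2) from Appendix C.

### 4.1 Failure of convergence for $\gamma_1=0$

Let Assumption 1 hold, with $m=1$ and $(A,B)$ controllable. Take $\gamma_1=0$, any $\gamma_0>0$, $x_0=0$ and $t_e=1$. Let $r=1$ on $[0,1)$ and $r=0$ afterwards. Put $\nu=\lambda_{\min}(\overline Q)/(4\|\overline PB\|)$.

Choose $\hat\theta(0)=[K_x\ k]^{\mathrm T}$ with $k\ne0$, $0<|k-K_r|\le\nu$, and $(A_{ref},Bk-B_r)$ controllable. The last condition excludes only finitely many $k$, since the controllability determinant is a polynomial in $k$ with nonzero coefficient of $k^n$.

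We first check the hypotheses. With the gain frozen at $\hat\theta(0)$, controllability and $x_0=0$ make $x_1,\dots,x_n,1$ linearly independent on every initial interval. As $k\neq0$, so are the entries of $\Psi$. The adaptive loop starts with a frozen gain, so it also has $\Psi\in\mathrm{FE}$.

Let $\varphi^\circ$ and $\Omega^\circ$ be the signals of the frozen loop, and set $\rho=\Omega^\circ(1)/2$. Then $\rho<\Omega(1)$, for otherwise no adaptation occurs on $[0,1]$ and $\Omega(1)=2\rho$. By Proposition 2, $\varphi^\circ\ge\delta>0$ on $[1/2,1]$, with $\delta$ independent of $p$. Therefore

$$
\varsigma_{UB}/\rho\le4e^{\sigma}\sigma^{-1}\delta^{-2q}\|b\|\to0\qquad(p\to\infty),
$$

because $q$ is affine in $p$ and $\|b\|$ decreases factorially.

For large $p$ we have $\|b\|\le\nu$, so $\|\tilde\theta(t)\|\le\nu$ for all $t$ by (C2). Thus $x$ is bounded on $[0,1]$ uniformly in $p$, and

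$$
\tfrac{d}{dt}(x^{\mathrm T}\overline Px)\le-\tfrac12\lambda_{\min}(\overline Q)\|x\|^2,\qquad t>1.
$$

Hence $\gamma_0\int_0^\infty\|\omega\|^2dt\le c$, with $c$ independent of $p$. Now (C2) gives

$$
\|\tilde\theta(t)\|\ge e^{-c}|k-K_r|-\|b\|\qquad\text{for all }t\ge0.
$$

For large $p$, the parameter error therefore stays away from the ball of radius $\varsigma_{UB}/\rho$, and increasing $p$ does not make it small.

### 4.2 Saturation of the tracking rate

Let $T$ be the time at which $\Omega$ reaches $\rho$. Neither $T$, nor $x(T)$, nor the segment containing $\hat\theta$ depends on $\gamma_0$ or $\gamma_1$. So $\dot e_{ref}$ is bounded on $[T,T+1]$ uniformly in these gains. If $\|e_{ref}(T)\|>\varepsilon_\xi$, no choice of gains makes the remaining time to reach the ball arbitrarily short.

### 4.3 Monotonicity with a nonzero bias

If $b_i\ne0$ and $\tilde\theta_i(0)=0$, then by (C2) the error $|\tilde\theta_i|$ grows as soon as the estimate moves. For $\eta>0$ it tends to $|b_i|$. Thus the term $|b_i|$ in (17) cannot be reduced, however small it is.

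## 5 Conclusion

The regulator of [1] is an exact scalar-regressor estimator of the truncated gain $\theta_p$. Under the hypotheses of Theorem 1, including (15) and $\eta>0$, its exponential convergence follows from the explicit solution of the adaptive law and one convolution estimate. The exactness relies on noise-free measurements and exact arithmetic. Measurement noise and rounding errors are not treated here.

## Appendix A. Proof of Proposition 1

By (1) and (6), the signal $w=\overline z-[A\ B]\overline\Psi$ satisfies $\dot w=-lw$ and $w(0)=x_0$. Hence $\overline z=[A\ B\ x_0]\overline\varphi$ and $\overline z_f=\overline\varphi_f[A\ B\ x_0]^{\mathrm T}$. Equations (7) and (8) now give

$$
z_A=\varphi A,\qquad z_B=\varphi B,\qquad z_D=\varphi^2D,\qquad z_{ij}=\varphi^{2p}S_{ij},
$$

where $S_{ij}$ are the blocks of $S_p$. In particular, $\Delta_x=\varphi^{2pn+1}\det S_{11}$. So $\Delta(t)=0$ if $\varphi(t)=0$ or $S_{11}$ is singular.

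Otherwise, let $P_p$ and $K_{x,p}$ be given by (2) for $S=S_p$, and put $F=A+BK_{x,p}$. Since $z_{21}\operatorname{adj}(z_{11})=\det(z_{11})P_p$, equation (9) gives

$$
y_x=\Delta_xK_{x,p},\qquad N=\varphi\Delta_xF^{\mathrm T},\qquad \Delta_r=(\varphi\Delta_x)^n\det F.
$$

If $F$ is singular, then again $\Delta=0$. This proves the first assertion.

If $F$ is invertible, then $\varphi\Delta_x\operatorname{adj}(N)=\Delta_rF^{-\mathrm T}$, and so

$$
y_r=-R^{-1}B^{\mathrm T}\,\varphi\Delta_x\operatorname{adj}(N)\,P_pB_r=\Delta_rK_{r,p}.
$$

Thus $[y_x\ y_r]^{\mathrm T}=\overline\Delta\theta_p$ and $y_\theta=\Delta\theta_p$. Also $\Delta=\Delta_x^n\Delta_r^m=c_p\varphi^q$, where $c_p=(\det S_{11})^{n(m+1)}(\det F)^m\neq0$.

When $\theta_p$ is defined, the identities $\Delta=c_p\varphi^q$ and $\Delta y_\theta=\Delta^2\theta_p$ also hold trivially where $\varphi=0$. Substitution in (10) gives (12). ∎

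## Appendix B. Proof of Proposition 2

Let $t\ge t_e$, and suppose that $v^{\mathrm T}\overline\varphi_f(t)v=0$ for $v=[c^{\mathrm T}\ c_0]^{\mathrm T}$. By (7) and continuity,

$$
c^{\mathrm T}\overline\Psi(\tau)+c_0e^{-l\tau}=0\qquad\text{for all }\tau\in[0,t].
$$

Setting $\tau=0$ gives $c_0=0$. Then $c^{\mathrm T}\Psi=c^{\mathrm T}(\dot{\overline\Psi}+l\overline\Psi)=0$ almost everywhere on $[0,t]$, and finite excitation gives $c=0$. So $\overline\varphi_f(t)$ is positive definite, and $\varphi(t)>0$.

The bounds on $\Omega=c_p^2\int_0^te^{-\sigma\tau}\varphi^{2q}d\tau$ follow because $\varphi$ is continuous, $\varphi(t_e)>0$ and $0\le\varphi<1$. ∎

## Appendix C. Proof of Theorem 1

**Step 1: the parameter error.** Put $\kappa=\gamma\Omega^2\ge0$. By Proposition 1, the law (13) is

$$
\dot{\hat\theta}=-\kappa(\hat\theta-\theta_p).\tag{C1}
$$

Therefore, for $t_a\ge t_b$,

$$
\tilde\theta(t_a)=s\,\tilde\theta(t_b)+(1-s)\,b,\qquad s=\exp\Big(-\int_{t_b}^{t_a}\kappa\,d\tau\Big)\in(0,1].\tag{C2}
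$$

This also settles existence. By (7), $\varphi$ stays positive once it is positive, so $\Omega$ crosses $\rho$ at most once and does not remain at that level. Before and after the crossing, $(x,\hat\theta)$ obeys an equation that is locally Lipschitz in the state. By (C2), $\hat\theta$ is bounded. So (1) is a linear equation with bounded coefficients and has no finite escape time.

For $t\ge t_e$ we have $\Omega>\rho$, and hence $\kappa=\gamma_0\|\omega\|^2+\gamma_1\ge\eta$. Together with (C1), this gives the first part of (i). Taking norms in (C2) with $t_b=t_e$ gives (14). Also $\varsigma_{UB}\ge\Omega(t_e)\|b\|\ge\rho\|b\|$.

Reading (C2) entry by entry gives (17). Since $\varsigma/\Omega=b$ is constant, the condition $\varsigma=o(\Omega\theta)$ forces $b=0$. This proves (b).

**Step 2: the tracking error.** Assume (15), so that $\alpha>0$. The matrix $F=A+BK_{x,p}$ equals $A_{ref}+B(K_{x,p}-K_x)$, and $\|K_{x,p}-K_x\|\le\|b\|$. Hence

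$$
F^{\mathrm T}\overline P+\overline PF\le-\big(\lambda_{\min}(\overline Q)-2\|\overline PB\|\|b\|\big)I\le-2\alpha\overline P,
$$

which gives $\|e^{Ft}\|\le Me^{-\alpha t}$ for $t\ge0$.

Let $t\ge t_e$, $s(t)=\exp(-\int_{t_e}^t\kappa\,d\tau)$ and $d=\hat\theta(t_e)-\theta_p$. By (C2), $\tilde\theta=b+sd$, so (5) becomes

$$
\dot e_{ref}=Fe_{ref}+Bb^{\mathrm T}\omega_{ref}+Bd^{\mathrm T}s\,\omega.
$$

Variation of constants yields

$$
\|e_{ref}(t)\|\le Me^{-\alpha(t-t_e)}\|e_{ref}(t_e)\|+\frac{M\|B\|W}{\alpha}\|b\|+M\|B\|\|d\|\int_{t_e}^te^{-\alpha(t-\tau)}s\|\omega\|\,d\tau.\tag{C3}
$$

The last integral can be estimated without a bound on $\omega$. Indeed, $2\sqrt{\gamma_0}\,\|\omega\|\le1+\gamma_0\|\omega\|^2\le1+\kappa$ and $\dot s=-\kappa s$, so

$$
2\sqrt{\gamma_0}\;s\|\omega\|\le s-\dot s.\tag{C4}
$$

Integrate by parts, and use $0<s(\tau)\le e^{-\beta(\tau-t_e)}$ and $1+\alpha\ge\alpha-\beta>0$:

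$$
\begin{aligned}
\int_{t_e}^te^{-\alpha(t-\tau)}(s-\dot s)\,d\tau
&=e^{-\alpha(t-t_e)}-s(t)+(1+\alpha)\int_{t_e}^te^{-\alpha(t-\tau)}s\,d\tau\\
&\le e^{-\alpha(t-t_e)}+\frac{1+\alpha}{\alpha-\beta}\Big(e^{-\beta(t-t_e)}-e^{-\alpha(t-t_e)}\Big)\\
&\le\frac{1+\alpha}{\alpha-\beta}\,e^{-\beta(t-t_e)}.
\end{aligned}\tag{C5}
$$

Since $\|\xi\|\le\|e_{ref}\|+\|\tilde\theta\|$, inequalities (14) and (C3)–(C5) give (16) with

$$
C=\|\tilde\theta(t_e)\|+M\|e_{ref}(t_e)\|+\frac{(1+\alpha)M\|B\|\|d\|}{2\sqrt{\gamma_0}\,(\alpha-\beta)}.
$$

This proves assertion 2 and the rest of (i). Assertion 1 follows from (16) with $\beta=0$ and the continuity of $\xi$ on $[0,t_e]$.

**Step 3: dependence on $p$.** With $a=\tau_\infty\|D\|$,

$$
\|S_p-\Phi\|\le\sum_{k>p}\frac{a^k}{k!}\le\frac{e^a\,a^{p+1}}{(p+1)!}.
$$

The map $\Theta$ is rational, and its domain is an open set containing $\Phi$. It is therefore Lipschitz near $\Phi$. So $\theta_p$ is defined for large $p$, and $\|b\|=O(a^{p+1}/(p+1)!)$.

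In particular, (15) holds for large $p$, and $\alpha$ tends to $\lambda_{\min}(\overline Q)/(2\lambda_{\max}(\overline P))>0$. The constants $M$ and $W$ do not depend on $p$, and none of $M,W,\alpha,b$ depends on $\gamma_0,\gamma_1,\rho$. The formula for $\varepsilon_\xi$ in (16) now gives (ii). ∎

## References

1. Glushchenko A, Lastochkin K. Exponentially stable adaptive optimal control of uncertain LTI systems. arXiv:2205.02913, 2022.
2. Aranovskiy S, Bobtsov A, Ortega R, Pyrkin A. Performance enhancement of parameter estimators via dynamic regressor extension and mixing. *IEEE Transactions on Automatic Control* 2017; 62(7): 3546–3550.
3. Glushchenko AI, Lastochkin KA, Petrov VA. Exponentially stable adaptive control. Part I. Time-invariant plants. *Automation and Remote Control* 2022; 83(4): 548–578. arXiv:2203.06964.
4. Kreisselmeier G. Adaptive observers with exponential rate of convergence. *IEEE Transactions on Automatic Control* 1977; 22(1): 2–8.
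5. Aranovskiy S, Ushirobira R, Korotina M, Vedyakov A. On preserving-excitation properties of Kreisselmeier's regressor extension scheme. *IEEE Transactions on Automatic Control* 2023; 68(2): 1296–1302.
6. Glushchenko A, Lastochkin K. Monotonous parameter estimation of one class of nonlinearly parameterized regressions without overparameterization. arXiv:2212.12184.
7. Krstić M, Kanellakopoulos I, Kokotović PV. *Nonlinear and Adaptive Control Design.* New York: Wiley; 1995.
8. Glushchenko A, Lastochkin K. Exponentially stable adaptive control under semi-PE condition. arXiv:2210.12037, 2022.
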